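# GAUSSIAN FLUCTUATIONS OF SELF-NORMALIZED EMPIRICAL PROCESSES AND LIKELIHOOD RATIOS OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

We study the supremum $\mathcal W_n$ of a self-normalized empirical process over a convex cone of functions so large that the median $m_n$ of $\sqrt n\mathcal W_n$ tends to infinity. If $m_n=o(\sqrt n)$, the kurtosis is bounded and the empirical second moments converge uniformly, then $\sqrt n\mathcal W_n-m_n$ is asymptotically Gaussian, with variance between $1/2$ and $1$. No entropy rate is imposed. With a uniformly square integrable envelope, we also obtain the upper moderate deviations of order $o(m_n)$. The same method gives a Wilks-type theorem for the likelihood ratio over a general convex model, when its mean diverges and a Lindeberg condition and a nondegeneracy condition hold. We give applications to contamination tests and to some smoothness and shape constraints.

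*Key words and phrases.* Self-normalized sums, empirical processes, likelihood ratio, Wilks phenomenon, convexity, moderate deviations.

## 1. Introduction and main results

Consider independent observations $X_1,\dots,X_n$ with law $P$ and empirical measure $P_n$. Take a countable family of centered functions in $L^2(P)$, and let $\mathcal F$ consist of the elements of the convex cone it generates which satisfy $P(f^2)=1$. We call $\mathcal F$ a *convex class*. Unless they are said to be fixed, $P$ and $\mathcal F$ may change with $n$. Set

$$\mathcal W_n=\sup_{f\in\mathcal F}\frac{P_n(f)}{\sqrt{P_n(f^2)}},\qquad Z_n=\sup_{f\in\mathcal F}\max\big(\sqrt nP_n(f),0\big),\qquad e_n=\mathbb E[Z_n],\tag{1.1}$$

with $0/0=0$.

Bercu, Gassiat and Rio [2] proved a concentration inequality and moderate deviations for $\mathcal W_n$, without convexity, under bracketing conditions and the assumption that $e_n$ is bounded. They were motivated by likelihood ratio tests of contamination. When the scores form a Donsker class, these tests are governed by the supremum of a Gaussian process [1, 12, 17]. Many natural models are too large for this theory, and their likelihood ratio diverges. For mixtures, see Jiang and Zhang [16] and Zhang and Volgushev [25].

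In the divergent case, normal limits have been obtained one model at a time. Examples are monotone densities [14], exponential families of growing dimension [22], Hotelling's statistic with independent coordinates [19] and the regression problems of Fan, Zhang and Zhang [11]. For general bounded contrasts, Boucheron and Massart [4] proved concentration inequalities, which do not give a limit law.

A general theory exists for the Gaussian shift model. The squared norm of the projection of a standard Gaussian vector on a convex cone has a variance between two and four times its mean [18]. Goldstein, Nourdin and Peccati [13] showed that it is asymptotically normal when this mean diverges, and Han, Sen and Shen [15] treated likelihood ratios under general convex constraints. These proofs use Gaussian calculus. We show that the phenomenon persists for independent observations, including cases where no Gaussian approximation of the process is possible.

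**THEOREM 1.1.** *Let $\mathcal F$ be a convex class and let $m_n$ be a median of $\sqrt n\mathcal W_n$. Assume that*

$$m_n\to\infty,\qquad m_n=o(\sqrt n),\tag{1.2}$$

$$\mathbb E\Big[\sup_{f\in\mathcal F}|P_n(f^2)-1|\Big]\to0,\tag{1.3}$$

$$\sup_n\sup_{f\in\mathcal F}P(f^4)<\infty.\tag{1.4}$$

*Then there are numbers $s_n\in[1/\sqrt2,1]$ such that*

$$\frac{\sqrt n\mathcal W_n-m_n}{s_n}\Longrightarrow\mathcal N(0,1).$$

*If $P$ and $\mathcal F$ are fixed and $\mathcal F$ has finite bracketing numbers in $L^2(P)$, then* (1.2) *and* (1.3) *follow from $e_n\to\infty$, and one may take $s_n=1$.*

The last assertion concerns the regime excluded in [2]. For an example, let $P$ be uniform on $[0,1]^d$ with $d\ge3$, and let $v$ be bounded, centered and normalized. Use the cone generated by the functions $v+h$, where $h$ runs through a countable uniformly dense subset of the 1-Lipschitz functions orthogonal to $1$ and $v$. By Sudakov's inequality, the Gaussian process indexed by this class has an infinite supremum. Nevertheless $\sqrt n\mathcal W_n-m_n$ is asymptotically standard normal.

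The theorem also covers any cone of linear forms of a centered, isotropic, uniformly sub-Gaussian vector in dimension $o(n)$, provided $m_n\to\infty$; see [24], Theorem 4.7.1, for (1.3). For the cone of all linear forms of a Gaussian vector, $\mathcal W_n^2$ has a beta law and $s_n^2\to1/2$. Thus both bounds on $s_n$ are attained. Convexity cannot be dropped, since a slowly growing number of independent Gaussian coordinates gives a Gumbel limit. Appendix C shows that the exponent 4 in (1.4) cannot be lowered.

The same variance governs the upper tail.

**THEOREM 1.2.** *In addition to the assumptions of Theorem* 1.1, *suppose that the squares of the envelopes $F=\sup_{f\in\mathcal F}|f|$ are uniformly integrable. If $x_n\to\infty$ and $x_n=o(m_n)$, then*

$$\frac{s_n^2}{x_n^2}\log\mathbb P\big(\sqrt n\mathcal W_n\ge m_n+x_n\big)\longrightarrow-\frac12.$$

We turn to likelihood ratios. Let $\mathcal G$ be a convex set of probability densities with respect to $P$ which contains $1$ and is permissible in the sense of [21]. It may depend on $n$. Assume that measurable maximum likelihood estimators $\hat g_n$ and $\hat g_{n-1}$, based on $n$ and $n-1$ observations, exist. Put

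$$\Lambda_n=\sup_{g\in\mathcal G}\sum_{i=1}^n\log g(X_i),\qquad D_n=\mathbb E[\Lambda_n],\qquad R_n=4n\,\mathbb E\int\big(\sqrt{\hat g_{n-1}}-1\big)^2dP.$$

Let $D_n(\pi)$ be the analogue of $D_n$ for the model $\{1-\pi+\pi g:g\in\mathcal G\}$.

**THEOREM 1.3.** *Assume that $D_n$ is finite and tends to infinity, and that for every $\varepsilon>0$,*

$$n\,\mathbb E\int_{|\hat g_{n-1}-1|>\varepsilon}\big(\sqrt{\hat g_{n-1}}-1\big)^2dP+\mathbb E\sum_{i=1}^n\log^2\hat g_n(X_i)\,\mathbb 1_{\hat g_n(X_i)>1+\varepsilon}=o(D_n).\tag{1.5}$$

*Then*

$$\frac{R_n^2}{2D_n+R_n}-o(D_n)\le\operatorname{Var}\Lambda_n\le R_n+o(D_n)\le2D_n+o(D_n).$$

*If moreover $\liminf D_n(\pi)/D_n>\pi$ for some $\pi\in(0,1)$, then $\operatorname{Var}\Lambda_n\asymp D_n$ and*

$$\frac{\Lambda_n-D_n}{\sqrt{\operatorname{Var}\Lambda_n}}\Longrightarrow\mathcal N(0,1).\tag{1.6}$$

*If $D_n(\pi)\sim D_n$ for some $\pi\in(0,1)$, then $R_n\sim2D_n$ and the limit points of $\operatorname{Var}\Lambda_n/D_n$ lie in $[1,2]$.*

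Condition (1.5) is of Lindeberg type: the places where the fitted density is not close to the true one must contribute little. The next two results have hypotheses which do not involve the estimator.

**COROLLARY 1.4.** *Let $\mathcal Q$ be the convex hull of countably many densities in $L^2(P)$, with $\|q-1\|_2$ bounded away from zero uniformly in $q\in\mathcal Q$ and $n$. Let $\Lambda_n$ be the log-likelihood ratio of the contamination model $\{1-\pi+\pi q:0\le\pi\le1,\ q\in\mathcal Q\}$. Assume that the scores $(q-1)/\|q-1\|_2$ satisfy* (1.2) *and* (1.3) *and have uniformly integrable squares. Then, for some $c_n\sim m_n^2$ and $s_n\in[1/\sqrt2,1]$,*

$$\frac{2\Lambda_n-c_n}{2m_ns_n}\Longrightarrow\mathcal N(0,1).$$

*If* (1.4) *also holds, then $2\Lambda_n-c_n=n\mathcal W_n^2-m_n^2+o_P(m_n)$.*

Under (1.4), the likelihood ratio test and the self-normalized score test therefore remain equivalent under the null hypothesis after recentering.

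**COROLLARY 1.5.** *Let $\mathcal P$ be a fixed convex, uniformly closed set of continuous densities on $[0,1]^d$. Assume that its $\varepsilon$-entropy for the uniform norm is $O(\varepsilon^{-d/\nu})$, with $\nu>d/2$. Let the true density $p$ be positive, and assume that $\mathcal P$ contains $p+h$ whenever $h$ is smooth, has integral zero and has small enough $C^\nu$ norm. Then* (1.6) *holds, and*

$$D_n\asymp\operatorname{Var}\Lambda_n\asymp n^{d/(2\nu+d)}.$$

This applies to Hölder balls of order $\nu>d/2$ at a positive interior point. By Bronshtein's entropy bound [5], it also applies with $\nu=2$ to the convex $A$-Lipschitz densities in dimension $d\le3$, at any positive strongly convex $p$ with Lipschitz constant less than $A$.

We do not identify the centering constants to the precision of the fluctuations, and we obtain no rate of convergence. Nor do we verify (1.5) for mixtures with unbounded parameters.

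The proofs rest on a central limit theorem for concave criteria, established in Section 2. As in Chatterjee's approach to Stein's method [6], normality is reduced to the concentration of a random variance. Here this variance is an average of overlaps between the maximizers for two samples which share part of their observations. Chen, Dey and Panchenko [8] used overlaps in this way for Gaussian spin glasses. We control them by perturbing a concentrated optimal value, a standard device of statistical mechanics which has a counterpart in [7]. The fixed-class case of Theorem 1.1 is close in spirit to the Efron–Stein linearization of del Barrio and Loubes [9]. In general, however, the maximizer remains random and the statistic is not asymptotically linear. Sections 3, 4 and 5 contain the proofs of the results above.

## 2. A central limit theorem for concave criteria

We first recall two tools. Let $\mathbb E_k$ denote integration in $X_k$, and put $\partial_kU=U-\mathbb E_kU$. For a given $k$, let $X'$ be the sample obtained by keeping $X_1,\dots,X_k$ and redrawing the other observations independently. A prime marks a quantity computed from $X'$. The martingale increments of $U$ are $\mathbb E[\partial_kU\mid X_1,\dots,X_k]$, so that

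$$\operatorname{Cov}(U,V)=\sum_{k=1}^n\mathbb E[\partial_kU\,\partial_kV'].\tag{2.1}$$

In particular $\operatorname{Var}U\le\sum_k\mathbb E(\partial_kU)^2$, which is the Efron–Stein inequality. Suppose that $Y=\sup_\zeta\sum_j\zeta_j(\xi_j)$, where the $\xi_j$ are independent with law $P$, and let $\hat\zeta$ be a maximizer. The one-sided form of that inequality [3] gives

$$\operatorname{Var}Y\le2\,\mathbb E\sum_j\Big[\hat\zeta_j(\xi_j)_+^2+P\big((\hat\zeta_j)_-^2\big)\Big].\tag{2.2}$$

If the supremum is not attained, one uses approximate maximizers.

Let $\mathcal C$ be a permissible convex set of centered integrable functions containing $0$. We treat two cases together:

- (Q) $\rho(u)=u-u^2/2$ and $\omega(u)=u^2+u^4$;
- (L) $\rho(u)=\log(1+u)$ and $\omega(u)=4(\sqrt{1+u}-1)^2$, all functions in $\mathcal C$ being at least $-1$.

Put $H(f)=\sum_{i=1}^n\rho(f(X_i))$ and $M=\sup_{f\in\mathcal C}H(f)$. Let $M_i$ be the same supremum without the $i$th term. We assume that there are measurable maximizers $\hat f$ and $\hat f_i$, the latter computed from the other $n-1$ observations by a rule independent of $i$. Write

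$$a_i=\hat f_i(X_i),\qquad b_i=\hat f(X_i),\qquad\Delta_i=M-M_i.$$

By strict concavity the fitted values $b_i$ are unique. The law of $(a_i,b_i,\Delta_i)$ does not depend on $i$, and we often drop the index. Finally, set

$$D=\mathbb E[M],\qquad D(\pi)=\mathbb E\Big[\sup_{f\in\mathcal C}H(\pi f)\Big],\qquad R=n\mathbb E[\omega(a)],\qquad\sigma^2=\operatorname{Var}M.$$

**THEOREM 2.1.** *Assume that $D$ is finite and tends to infinity, and that for every $\varepsilon>0$,*

$$n\mathbb E\big[\omega(a)\mathbb 1_{|a|>\varepsilon}\big]+n\mathbb E\big[(1+\rho(b)_+^2)\mathbb 1_{|b|>\varepsilon}\big]=o(D).\tag{2.3}$$

*Then, for all $t\in\mathbb R$ and $\pi\in(0,1)$,*

$$\mathbb E\exp\Big(\mathrm it\frac{M-D}{\sqrt D}\Big)-\exp\Big(-\frac{t^2\sigma^2}{2D}\Big)\to0,\tag{2.4}$$

$$\frac{R^2}{2D+R}-o(D)\le\sigma^2\le R+o(D),\tag{2.5}$$

$$2\,\frac{D(\pi)-\pi D}{1-\pi}-o(D)\le R\le2D+o(D).\tag{2.6}$$

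Convexity enters through the optimality condition

$$\sum_i\rho'(b_i)\big(f(X_i)-b_i\big)\le0,\qquad f\in\mathcal C.\tag{2.7}$$

Let $B(u,v)=\rho(v)+\rho'(v)(u-v)-\rho(u)$, and let $\tau_\varepsilon$ be the projection on $[-\varepsilon,\varepsilon]$, with $\varepsil{}\le1/2$. We have $B(u,v)=\int_v^u(t-u)\rho''(t)\,dt$, and $-\rho''\ge(1+\varepsilon)^{-2}$ on $[-\varepsilon,\varepsilon]$. Hence (2.7) gives

$$M-H(f)\ge\sum_iB(f(X_i),b_i)\ge\frac1{2(1+\varepsilon)^2}\sum_i\big(\tau_\varepsilon f(X_i)-\tau_\varepsilon b_i\big)^2.\tag{2.8}$$

We shall also use the elementary bound

$$\rho(v)^2+|\rho(v)-v|+\min(v^2,1)\le C_\delta\,\omega(u),\qquad v=(1-\delta)u,\quad0<\delta<1.\tag{2.9}$$

The first lemma, proved in Appendix A, says that the influence of an observation is essentially its fitted value.

**LEMMA 2.2.** *Let $\varepsilon=\varepsilon_n$ tend to zero slowly enough. Write $\bar u=\tau_\varepsilon u$ and $G=\{|a|\le\varepsilon,\ |b|\le\varepsilon\}$. Then*

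$$n\mathbb E\big[(1+|a|+\omega(a)+\rho(b)^2+\Delta^2)\mathbb 1_{G^c}\big]=o(D),\tag{2.10}$$

$$n\mathbb E\big[(\bar a_i-\bar b_i)^2+(\Delta_i-\bar b_i)^2+(\partial_iM-\bar b_i)^2\big]=o(D),\tag{2.11}$$

$$n\mathbb E[\bar b^2]=R+o(D)\le2D+o(D).\tag{2.12}$$

*For fixed $\delta\in(0,1)$, the function $g=(1-\delta)\hat f_i$ satisfies*

$$\mathbb E[M-H(g)]\le\delta D+o(D),\qquad\mathbb E\sum_j\big(\bar g(X_j)-\bar b_j\big)^2\le2\delta D+o(D).\tag{2.13}$$

The upper bounds in (2.5) and (2.6) follow at once. In particular, $\mathbb E[M^2]=O(D^2)$. The main step is the concentration of the overlap

$$Q_k=\sum_{i\le k}\bar b_i\bar b_i'.$$

**LEMMA 2.3.** *We have $\max_{k\le n}\mathbb E|Q_k-\mathbb EQ_k|=o(D)$.*

PROOF. Fix $\gamma\in(0,1/9]$ and put $\delta=\gamma^2$. Constants $C$ do not depend on $\gamma$, and all estimates are uniform in $k$. Let $H_1$ be the criterion $H$ with $\min(\rho,1)$ in place of $\rho$. Define the nonrandom set

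$$\mathcal K=\big\{(1-\delta)f:f\in\mathcal C,\ nP(\omega(f))\le\gamma^{-4}D\big\}.$$

We compare $\Psi=M+M'+\gamma Q_k$ with the coupled supremum

$$\Phi=\sup_{f,g\in\mathcal K}\Big\{H_1(f)+H_1'(g)+\gamma\sum_{i\le k}\bar f(X_i)\bar g(X_i)\Big\}\ge0.$$

*Upper bound on $\Phi$.* Let $x$ and $y$ be the Euclidean distances from $(\bar f(X_i))$ to $(\bar b_i)$ and from $(\bar g(X_i'))$ to $(\bar b'_i)$. By (2.8), the expression in braces is at most

$$\Psi-\tfrac29(x^2+y^2)+\gamma\big(x\|\bar b'\|+y\|\bar b\|+xy\big).$$

Taking $f=0$ in (2.8) gives $\|\bar b\|^2\le9M/2$. Maximizing in $x$ and $y$, we obtain

$$\Phi\le\Psi+C\gamma^2(M+M').\tag{2.14}$$

*Lower bound on $\Phi$.* Put $g=(1-\delta)\hat f_1$ and $g'=(1-\delta)\hat f'_1$. In case (Q), $H_1=H$. In case (L), $B(u,v)=e^z-1-z$ with $z=\rho(u)-\rho(v)$, whence

$$(\rho(u)-1)_+\le(\rho(v)-\tfrac12)_++B(u,v).$$

In both cases, (2.8), (2.10) and (2.13) give $\mathbb E[M-H_1(g)]\le2\delta D+o(D)$. By (2.13) and the Cauchy–Schwarz inequality,

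$$\mathbb E\Big|\sum_{i\le k}\bar g(X_i)\bar g'(X_i)-Q_k\Big|\le C\gamma D+o(D).$$

By Markov's inequality and (2.12), $g$ and $g'$ belong to $\mathcal K$ outside an event of probability at most $C\gamma^4$. On that event we use $\Psi-\Phi\le C(M+M')$, which contributes at most $C\gamma^2D$ in expectation. Together with (2.14), these estimates yield

$$\mathbb E|\Phi-\Psi|\le C\gamma^2D+o(D).$$

*Variance of $\Phi$.* Using (2.8) with $\varepsilon=1/2$, for $f$ and for $0$, we get

$$H(f)\le2M-\tfrac19\sum_i\big(\tau_{1/2}f(X_i)\big)^2.$$

Therefore any pair $(f,g)$ with a nonnegative value in the definition of $\Phi$ satisfies

$$\sum_i\big(\tau_{1/2}f(X_i)\big)^2+\sum_i\big(\tau_{1/2}g(X'_i)\big)^2\le36(M+M').$$

Since $\min(\rho(u),1)\le2|\tau_{1/2}u|$, this controls the positive parts in (2.2). The negative parts are controlled by (2.9) and the definition of $\mathcal K$. Thus $\operatorname{Var}\Phi\le C_\gamma D$.

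As $\gamma Q_k=\Psi-M-M'$, we conclude that

$$\gamma\,\mathbb E|Q_k-\mathbb EQ_k|\le2\mathbb E|\Phi-\Psi|+\sqrt{\operatorname{Var}\Phi}+2\sigma\le C\gamma^2D+o(D).$$

Let $n\to\infty$ and then $\gamma\to0$. □

The last ingredient is proved in Appendix B.

**LEMMA 2.4.** *Uniformly in $k$,*

$$\frac nk\,\mathbb E[Q_k]\ge\Big(R-\Big(1-\frac kn\Big)\Big(D+\frac R2\Big)\Big)_+-o(D).$$

PROOF OF THEOREM 2.1. Put $\Gamma=\sum_kQ_k/k$. By (2.1), (2.11) and the exchangeability of the shared observations,

$$\sigma^2=\mathbb E[\Gamma]+o(D).\tag{2.15}$$

Summing the bound of Lemma 2.4, and recalling that $R\le2D+o(D)$, gives the lower bound in (2.5).

Since $\mathbb E|Q_k|\le k\mathbb E[\bar b^2]$, the indices $k\le\theta n$ contribute $O(\theta D)$ to $\mathbb E|\Gamma-\mathbb E\Gamma|$. By Lemma 2.3, the others contribute $o(D)$ for each fixed $\theta>0$. Hence $\mathbb E|\Gamma-\sigma^2|=o(D)$.

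Let $U=\exp(\mathrm it(M-D)/\sqrt D)$, and define $U_k$ in the same way from $M_k$. Uniformly for $t$ in a bounded set,

$$\sqrt D\,(U-U_k)=\mathrm itU_k\Delta_k+O\big(|\Delta_k|\min(1,|\Delta_k|/\sqrt D)\big).$$

By Lemma 2.2, the remainder has second moment $o(D/n)$. Apply $\partial_k$, which is a contraction of $L^2$, and use (2.11) and $|U-U_k|\le C|\Delta_k|/\sqrt D$. This gives

$$n\mathbb E\big|\sqrt D\,\partial_kU-\mathrm itU\bar b_k\big|^2=o(D).$$

By (2.1), the characteristic function $\chi(t)=\mathbb E[U]$ therefore satisfies

$$\chi'(t)=\frac{\mathrm i}{\sqrt D}\operatorname{Cov}(U,M)=-\frac tD\,\mathbb E[U\Gamma]+o(1)=-\frac{t\sigma^2}D\chi(t)+o(1).$$

Integration yields (2.4).

It remains to prove the lower bound in (2.6). Let $\tilde b_i=b_i$ in case (Q), and $\tilde b_i=\max(b_i,-1/2)$ in case (L). Inequality (2.7) still holds with $\tilde b_i$, because in case (L) it reads $\sum_i(1+f(X_i))/(1+b_i)\le n$. Bounding $\rho$ by its tangent at $\tilde b_i$, we find

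$$H(\pi f)\le\pi\sum_i\rho(\tilde b_i)+(1-\pi)\sum_iB(0,\tilde b_i).$$

Now $B(0,u)\sim u^2/2$ at zero, and $B(0,\tilde b)\le C(1+\rho(b)^2)$. By (2.10) and (2.12), the right-hand side has mean $\pi D+(1-\pi)R/2+o(D)$. □

## 3. Self-normalized processes

Write $m=m_n$ and $r=4m/\sqrt n$. We apply Theorem 2.1 to

$$\mathcal C=\{tf:f\in\mathcal F,\ 0\le t\le r\}.$$

This set is the intersection of a convex cone and a ball. Its finitely generated parts admit measurable maximizers, and the corresponding suprema increase to $M$. For each $n$, we replace $\mathcal C$ by such a part, chosen so that $M$ and $\sup_fH(f/2)$ change by at most $e^{-n}$ in $L^2$. This error affects none of our statements.

**LEMMA 3.1.** *Assume* (1.2) *and* (1.3)*, and that the squares of the functions in $\mathcal F$ are uniformly integrable. In case* (L)*, assume also that these functions are uniformly bounded below. Then*

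$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb E\Big[\sup_{f\in\mathcal F}P_n(f^2\mathbb 1_{|f|>A})\Big]=0,\tag{3.1}$$

$$\mathbb E\Big[\sup_{f\in\mathcal F,\ 0\le t\le r}\big|H(tf)-ntP_n(f)+nt^2/2\big|\Big]=o(m^2).\tag{3.2}$$

*Moreover, $D\sim D(1/2)\sim m^2/2$ and $\|\hat f\|_2=(1+o_P(1))m/\sqrt n$. With probability tending to one, values $t>r$ do not increase the supremum of $H(tf)$.*

PROOF. We have $f^2\mathbb 1_{|f|>A}\le2(f^2-A^2/2)_+$. For $A^2\ge2$, this positive part is a 1-Lipschitz function of $f^2-1$ which vanishes at zero. The symmetrization and contraction inequalities [3] give

$$\mathbb E\sup_f\big|(P_n-P)(f^2-A^2/2)_+\big|\le8\,\mathbb E\sup_f|P_n(f^2)-1|.$$

Uniform integrability then implies (3.1). Since $r\to0$ and $|\rho(u)-u+u^2/2|\le Cu^2\min(1,|u|)$ on the relevant range, (3.2) follows.

By (2.2) and (1.3), $\operatorname{Var}Z_n=O(1)$. By (1.3) again, $\sqrt n(\mathcal W_n)_+=(1+o_P(1))Z_n$. Hence $e_n\sim m$ and $\mathbb E|Z_n-m|=o(m)$. Up to an error $o(m^2)$ in $L^1$, uniformly in $t\le r$, the quantity $\sup_fH(tf)$ is therefore equal to $t\sqrt n\,m-nt^2/2$.

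This parabola has its maximum $m^2/2$ at $t=r/4$, and equals $-4m^2$ at $t=r$. The remaining assertions follow, the last by concavity of $t\mapsto H(tf)$. □

PROOF OF THEOREM 1.1. We use case (Q). By (1.4),

$$n\mathbb E[\omega(a)\mathbb 1_{|a|>\varepsilon}]\le C_\varepsilon nr^4=o(D).$$

The second term in (2.3) is at most

$$C_\varepsilon nr^2\,\mathbb E\Big[\sup_fP_n(f^2\mathbb 1_{|f|>\varepsilon/r})\Big]=o(D).\tag{3.3}$$

Thus Theorem 2.1 applies. Since $D(1/2)\sim D$, it gives $R\sim m^2$ and

$$(1/2+o(1))m^2\le\sigma^2\le(1+o(1))m^2,\qquad(M-D)/\sigma\Longrightarrow\mathcal N(0,1).$$

Optimizing in $t$ shows that $n(\mathcal W_n)_+^2=2\sup_{f\in\mathcal F,\,t\ge0}H(tf)$. This equals $2M$ with probability tending to one. Comparing medians gives $2D=m^2+o(m)$. Taking square roots proves the first assertion, with $s_n=\sigma/m+o(1)$.

Now let $\mathcal F$ be fixed, with finite bracketing numbers in $L^2(P)$. The law of large numbers on finitely many brackets gives (1.3) and $e_n=o(\sqrt n)$. As in Lemma 3.1, $e_n\to\infty$ implies $m\sim e_n$, which proves (1.2).

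Partition $\mathcal F$ into $N$ sets, each contained in a bracket of size $\eta$. Given $X_1,\dots,X_k$, the normalized maximizers $u=\hat f/\|\hat f\|_2$ and $u'$ are independent and have the same law. They fall in the same set with probability at least $1/N-o(1)$. On that event, for $k\ge\theta n$, the identity $2uu'=u^2+u'^2-(u-u')^2$ gives

$$\frac1k\sum_{i\le k}u(X_i)u'(X_i)\ge1-\eta^2-o_P(1).$$

By (2.10), replacing $\bar b_i$ and $\bar b'_i$ by $b_i$ and $b'_i$ changes $Q_k$ by $o(D)$ in $L^1$. Hence $Q_k\ge(k/n)(1-2\eta^2)m^2$ with probability bounded away from zero. Lemma 2.3 transfers this bound to $\mathbb E[Q_k]$, up to $o(m^2)$. Since $\eta$ and $\theta$ are arbitrary, (2.15) gives $\sigma^2\sim m^2$. □

## 4. Moderate deviations

We keep case (Q) and the class $\mathcal C$ of Section 3. Its envelope is at most $V=rF$, and for each $\eta>0$,

$$nP(V^2)=O(D),\qquad nP(V^2\mathbb 1_{V>\eta})=o(D),\qquad n\sup_{f\in\mathcal C}P(f^4)=o(D).\tag{4.1}$$

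**LEMMA 4.1.** *Let $\lambda=\lambda_n>0$ tend to zero, and put $w=e^{\lambda M}/\mathbb E[e^{\lambda M}]$. Then*

$$\mathbb E[wM]-D=\lambda(\sigma^2+o(D)).$$

PROOF. The variable $w_k=we^{-\lambda\Delta_k}$ does not depend on $X_k$. We have $\rho(a_k)\le\Delta_k\le\rho(b_k)\le1/2$; see (A.1). For large $n$, this gives $w\le2w_k$ and, by Jensen's inequality, $\mathbb E[w_k]\le2$.

Write $\|Y\|_k^2=n\mathbb E[w_kY^2]$. With or without primes,

$$|a_k|,|b_k|\le V(X_k),\qquad|\Delta_k-b_k|\le|b_k-a_k|+a_k^2/2.$$

Integrating first in $X_k$, we get $\|a_k^2\|_k^2=o(D)$ and $\|\Delta_k\|_k^2=O(D)$. By (2.1),

$$\mathbb E[wM]-D=\sum_k\mathbb E\big[w_k(e^{\lambda\Delta_k}-1)\,\partial_kM'\big].\tag{4.2}$$

Each term is $O(\lambda D/n)$. Consequently, $\mathbb E[w\log w]\le\lambda(\mathbb E[wM]-D)=o(D)$.

*Concentration under the weight $w$.* Let $Y$ be a supremum of sums over the distinct observations of $X$ and $X'$, with summands bounded in modulus by $C(V+V^2)$. We claim that

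$$\mathbb E\big[w|Y-\mathbb EY|\big]=o(D).\tag{4.3}$$

Delete the summands for which $V>1$, and call the result $Y_0$. By (4.1) and $w\le2w_k$, we have $\mathbb E[(1+w)|Y-Y_0|]=o(D)$. The martingale increments of $Y_0$ are bounded and have conditional variances at most $CP(V^2)$. Hence $\log\mathbb E\exp(u(Y_0-\mathbb EY_0))\le Cu^2D$ for $|u|\le1$. The entropy inequality gives

$$u\,\mathbb E\big[w|Y_0-\mathbb EY_0|\big]\le\mathbb E[w\log w]+\log2+Cu^2D,\qquad0<u\le1,$$

and (4.3) follows.

*Replacing influences by fitted values.* Fix $\theta>0$ and take $k\ge\theta n$. For $\eta\le1/2$, we have $a'_k\le b'_k$ when $V(X_k)\le\eta$. Therefore

$$(b'_k-a'_k)^2\le2\eta(b'_k-a'_k)+8V^2(X_k)\mathbb 1_{V(X_k)>\eta}.$$

Here $\mathbb E[w_ka'_k]=0$. Put $Y_k=\sup_{f\in\mathcal C}\sum_{i\le k}f(X_i)$. Jensen's inequality gives $\mathbb E[Y_k]\le r\sqrt n\,e_n=O(D)$. Since $|w-w_k|\le2\lambda w_k|\Delta_k|$, exchangeability and (4.3) yield

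$$n\mathbb E[w_kb'_k]\le\theta^{-1}\mathbb E[wY_k]+O(\lambda D)=O(D).$$

As $\eta$ is arbitrary, $\|b'_k-a'_k\|_k^2=o(D)$. The case $k=n$ gives the same estimate without primes. The operator $\partial_k$ contracts $\|\cdot\|_k$ and fixes $a'_k$. It follows that

$$\|\Delta_k-b_k\|_k^2+\|\partial_kM'-b'_k\|_k^2=o(D).$$

The $k$th term of (4.2) is thus $\lambda\mathbb E[wb_kb'_k]+o(\lambda D/n)$. Indeed, linearizing the exponential and replacing $w_k$ by $w$ cause relative errors $O(\lambda)$ on $\{V(X_k)\le1\}$, and the complement is negligible by (4.1).

*The overlap.* Put $\tilde Q_k=\sum_{i\le k}b_ib'_i$. For $0<\gamma\le1/2$, let

$$\tilde\Phi=\sup_{f,g\in\mathcal C}\Big\{H(f)+H'(g)+\gamma\sum_{i\le k}f(X_i)g(X_i)\Big\}.$$

Since $B(u,v)=(u-v)^2/2$, the argument for (2.14) gives

$$0\le\tilde\Phi-M-M'-\gamma\tilde Q_k\le C\gamma^2(M+M').$$

Apply (4.3) to $\tilde\Phi$, $M$ and $M'$, and let $\gamma\to0$. We obtain $\mathbb E[w\tilde Q_k]=\mathbb E[\tilde Q_k]+o(D)=\mathbb E[Q_k]+o(D)$, uniformly in $k$. By exchangeability, (4.2) equals $\lambda(\mathbb E[\Gamma]+O(\theta D)+o(D))$. We conclude by (2.15). □

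PROOF OF THEOREM 1.2. Lemma 4.1 holds for every positive sequence tending to zero, so it may be integrated in $\lambda$. For each $u>0$, we get

$$\frac1{x_n^2}\log\mathbb E\exp\Big(ux_n\frac{M-D}\sigma\Big)\to\frac{u^2}2.$$

By the one-sided Gärtner–Ellis theorem [20], this implies

$$\frac1{x_n^2}\log\mathbb P(M-D\ge y_n\sigma x_n)\to-\frac{y^2}2\qquad\text{whenever }y_n\to y>0.\tag{4.4}$$

Let $\Omega=\{\inf_fP_n(f^2)\ge1/2\}$. By (1.3) and (3.1), $\inf_fP_n(\min(f^2,A))$ has mean at least $3/4$ for some fixed $A$ and large $n$. The bounded differences inequality gives $\mathbb P(\Omega^c)\le e^{-cn}$, which is negligible because $x_n^2=o(n)$.

On $\Omega$, optimization in $t\le r$ gives

$$\min\big(n(\mathcal W_n)_+^2,8m^2\big)\le2M\le n(\mathcal W_n)_+^2.$$

Finally, $(m+x_n)^2/2-D=mx_n(1+o(1))$. It remains to apply (4.4) along subsequences on which $s_n$ converges. □

## 5. Likelihood ratios

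PROOF OF THEOREM 1.3. Apply Theorem 2.1 in case (L) to $\mathcal C=\mathcal G-1$. By (A.1), $b<-\varepsilon$ implies $a<-\varepsilon$. Hence (1.5) implies (2.3), and the assertions follow from (2.4)–(2.6). □

PROOF OF COROLLARY 1.4. The scores are uniformly bounded below. For large $n$, the functions $1+f$, with $f$ in the class $\mathcal C$ of Section 3, belong to the model. By Lemma 3.1, $\Lambda_n$ equals the supremum $M^L$ of case (L) with probability tending to one.

Since $\omega(u)\le4u^2$, uniform integrability controls the first term of (2.3). The second is bounded by (3.3). Theorem 2.1 gives the normal limit, with $c_n=2\mathbb E[M^L]$.

Under (1.4), Theorem 2.1 also applies to the supremum $M^Q$ of case (Q). By (3.2), the maximizer in case (L) maximizes the quadratic criterion up to $o(D)$ in mean. Hence (2.8) gives $\mathbb E\sum_i(b_i^L-b_i^Q)^2=o(D)$. By (2.11) and the Efron–Stein inequality, $\operatorname{Var}(M^L-M^Q)=o(D)$. As $2\mathbb E[M^Q]=m^2+o(m)$, the last assertion follows. □

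PROOF OF COROLLARY 1.5. The class $\mathcal C=\{q/p-1:q\in\mathcal P\}$ is compact for the uniform norm, so that measurable maximizers exist. Put $\alpha=d/(2\nu+d)<1/2$.

*Lower bound on the mean.* Divide the cube into $N^d$ equal cubes. In the $j$th cube, place a rescaled copy $h_j$ of a fixed smooth bump with integral zero, with amplitude $cN^{-\nu}$. For small $c$, all the functions $p+\sum_j\pm h_j$ belong to $\mathcal P$.

The centered variable $nP_n(h_j/p)$ has variance of order $v^2=nN^{-2\nu-d}$. If $N^d\le n$, its fourth moment is $O(v^4)$, so that its absolute mean is at least $cv$. Choose the signs of the bumps to match those of these variables. Since $\rho(u)\ge u-u^2$ near zero,

$$D_n(\pi)\ge N^d(c\pi v-C\pi^2v^2).$$

Take $N$ equivalent to a large constant times $(n\pi^2)^{1/(2\nu+d)}$. For each $\pi\in(0,1]$ and large $n$, we obtain

$$D_n(\pi)\ge c(n\pi^2)^\alpha,\tag{5.1}$$

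with $c$ independent of $\pi$. In particular, $D_n\to\infty$.

*The Lindeberg condition.* Put $\ell_f=\log(1+f/2)$. Concavity and boundedness give

$$H(f)\le2nP_n(\ell_f)\le2n(P_n-P)(\ell_f)-cn\|f\|_2^2.\tag{5.2}$$

On the compact set $\{f\in\mathcal C:\|f\|_\infty\ge\varepsilon\}$, the norm $\|f\|_2$ is bounded away from zero. Hoeffding's inequality on a finite net then shows that $\mathbb P(\|\hat f\|_\infty\ge\varepsilon)$ is exponentially small. This proves (1.5).

*Upper bound on the mean.* For a uniformly bounded class with $L^2$ radius $u$ and bracketing integral $J(u)$, the expected supremum of $\sqrt n|P_n-P|$ is at most $CJ(u)(1+J(u)/(u^2\sqrt n))$; see [23], Lemma 19.36. Here $J(u)\le Cu^{1-d/(2\nu)}$. Define $u_n$ by $nu_n^2=n^\alpha$. For $K\ge1$, we get

$$\mathbb E\sup_{\|f\|_2\le Ku_n}n|(P_n-P)(\ell_f)|\le CKn^\alpha.$$

By (5.2) and Markov's inequality on dyadic shells, $H(f)<0$ for all $\|f\|_2>Ku_n$, except on an event of probability at most $C/K$. Therefore $\Lambda_n=O_P(n^\alpha)$. Theorem 1.3 gives $\operatorname{Var}\Lambda_n=O(D_n)$, so that $D_n=O(n^\alpha)$.

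Since $2\alpha<1$, (5.1) now gives $\liminf D_n(\pi)/D_n>\pi$ for small $\pi$. The second part of Theorem 1.3 completes the proof. □

## APPENDIX A

PROOF OF LEMMA 2.2. Evaluating each criterion at the maximizer of the other gives

$$\rho(a)\le\Delta\le\rho(b).\tag{A.1}$$

First fix $\varepsilon\le1/2$. Condition (2.3) implies $n\mathbb P(G^c)=o(D)$, and it controls the terms $|a|$ and $\omega(a)$ in (2.10). In case (Q), (A.1) and $\rho\le1/2$ give $\rho(b)^2+\Delta^2\le C(1+\omega(a))$.

In case (L), (2.7) implies that, for every $f\in\mathcal C$,

$$\sum_{j\ne i}\log\frac{1+f(X_j)}{1+b_j}\le\sum_{j\ne i}\Big(\frac{1+f(X_j)}{1+b_j}-1\Big)\le1.$$

Hence $\Delta\ge\rho(b)-1$, and it suffices to control $\rho(b)$. Its positive part is covered by (2.3). For the negative part, note that $B(0,b)=e^{-\rho(b)}-1+\rho(b)$. Thus $\rho(b)_-^2\le C_\eta+\eta B(0,b)$ for every $\eta>0$, while $n\mathbb E[B(0,b)]\le D$ by (2.8).

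This proves (2.10) for every fixed $\varepsilon$, and therefore for sequences $\varepsilon_n$ tending to zero slowly enough.

Taking $f=0$ in (2.8) gives $n\mathbb E[\bar b^2]\le2D+o(D)$. On $G$, (A.1) implies $a\le b$. We now use the identities

$$\mathbb E[a]=0,\qquad n\mathbb E[\rho(b)]=D.$$

Since $u\le\rho(u)+u^2$ on $[-1/2,1/2]$, they combine with (2.10) to give $n\mathbb E[(b-a)\mathbb 1_G]\le3D+o(D)$. Therefore

$$n\mathbb E(\bar b-\bar a)^2\le2\varepsilon\,n\mathbb E[(b-a)\mathbb 1_G]+n\mathbb P(G^c)=o(D).$$

As $\omega(u)\sim u^2$ at zero, (2.12) follows. On $G$ we also have $a-a^2\le\Delta\le b$, which gives $n\mathbb E(\Delta-\bar b)^2=o(D)$.

Next, $\partial_iM=\Delta_i-\mathbb E_i\Delta_i$. Since $\mathbb E_ia_i=0$,

$$n\mathbb E(\mathbb E_i\bar a_i)^2\le\varepsilon\,n\mathbb E\big[|a|\mathbb 1_{|a|>\varepsilon}\big]=o(D).$$

It follows that $n\mathbb E(\mathbb E_i\Delta_i)^2=o(D)$, which completes the proof of (2.11).

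Finally, concavity gives $\rho((1-\delta)u)\ge(1-\delta)\rho(u)$. Hence

$$M-H(g)\le\delta M+|\Delta_i|+|\rho((1-\delta)a_i)|.$$

By (2.9) and the preceding estimates, the last two terms have second moments $O(D/n)$. This proves the first part of (2.13), and (2.8) gives the second. □

## APPENDIX B

PROOF OF LEMMA 2.4. Put $\phi_k=(n/k)\mathbb E[Q_k]=n\mathbb E[\bar b_k\bar b'_k]$. Conditioning on the shared observations shows that $\phi_k\ge0$.

Fix $\delta\in(0,1)$ and let $g=(1-\delta)\hat f'_k$. This function is fitted to $n-1$ observations, among them $X_1,\dots,X_{k-1}$, and it is independent of $X_k,\dots,X_n$. By concavity and exchangeability,

$$\mathbb E[H(g)]\ge(1-\delta)\frac{k-1}{n-1}\mathbb E[M_1]+(n-k+1)\,\mathbb E[\rho((1-\delta)a)].$$

We have $\mathbb E[M_1]=D+o(D)$. Since $\mathbb E[a]=0$, Taylor's formula, (2.9) and (2.10) give $n\mathbb E[\rho((1-\delta)a)]\ge-R/2-o(D)$. Consequently,

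$$\mathbb E[M-H(g)]\le\Big(1-\frac kn\Big)\Big(D+\frac R2\Big)+\delta D+o(D).\tag{B.1}$$

We now evaluate the right-hand side of (2.8) at $g$. For $j<k$, the pair $(\bar b_j,\bar b'_j)$ has the law of $(\bar b_k,\bar b'_k)$. Moreover, (2.13) applied to $X'$ gives

$$\mathbb E\sum_{j<k}\big(\bar g(X_j)-\bar b'_j\big)^2\le2\delta D+o(D).$$

For $j\ge k$, the pair $(\bar b_j,\bar g(X_j))$ has the law of $(\bar b_k,\bar g(X_k))$. Since $|\bar g(X_k)-\bar a'_k|\le\delta|\bar a'_k|$, (2.11) gives

$$n\mathbb E\big(\bar g(X_k)-\bar b'_k\big)^2\le C\delta^2D+o(D).$$

By the Cauchy–Schwarz inequality and (2.12), we obtain

$$\mathbb E\sum_{j=1}^n\big(\bar b_j-\bar g(X_j)\big)^2=2(R-\phi_k)+O(\sqrt\delta\,D)+o(D).$$

Insert this and (B.1) in (2.8). Then let $n\to\infty$ and $\delta\to0$. □

## APPENDIX C

**The fourth moment in Theorem 1.1.** Fix $2<q<4$, and choose $d=o(n)$ with $d/n^{2-4/q}\to\infty$. Let $X=(Y,\xi)\in\mathbb R\times\mathbb R^d$ be standard Gaussian with probability $1-1/n$. Otherwise, let it equal $(\pm n^{1/q},0)$ with a symmetric sign. Take the cone of linear forms $tY+\langle\theta,\xi\rangle$ with $|\theta|\le t$, or a dense countably generated subcone.

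The normalized forms have bounded $q$th moments. The Gaussian covariance bound gives (1.3), since the exceptional observations contribute $O(n^{2/q-1})$ in mean. Also $m_n^2\sim d/2$. Thus Lemma 3.1 applies.

Let $M^\circ$ be the value of $M$ on $n-1$ Gaussian observations. The events "no exceptional observation" and "exactly one" both have probability tending to $1/e$. On the first, (A.1) gives $M\ge M^\circ-o_P(1)$. On the second, the maximizer has $t\ge c\sqrt{d/n}$ with probability tending to one, and (A.1) gives

$$M\le M^\circ-c\,d\,n^{2/q-1}.$$

This gap is of larger order than $\sqrt d$. Hence $\sqrt n\mathcal W_n-m_n$ is not even tight.

**The Lindeberg condition in Theorem 1.3.** Divide a set $A$ of probability $1/n$ into $N$ cells of equal probability, with $N\to\infty$. Let $\mathcal G$ consist of the densities which are constant on each cell and on $A^c$. If $K$ observations fall in $A$, then $\Lambda_n=K\log N+O_P(1)$. For each fixed $\pi\in(0,1)$, we have $D_n\sim D_n(\pi)\sim\log N$. All the assumptions other than (1.5) hold, but $\Lambda_n/\log N$ converges to a Poisson law.
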